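\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\diff}{\mathrm{diff}}

\title{A Short Proof of the Tightness of Graph-based Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-based change-point tests are built from two standardized edge-count processes. Chu and Chen proved that both are tight in $D[\epsilon,1-\epsilon]$ under the permutation null, given conditions on the node degrees, by computing fourth product moments over nineteen configurations of edges. We give a short proof that uses only second moments and treats the two processes together. The conditional size of every increment is controlled by one random variable, formed from the observations that come after the scan range. The argument applies to every graph for which the statistics are defined, so the degree conditions can be dropped.
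\end{abstract}

\section{Introduction}

A change-point test asks whether the distribution of an ordered sequence of observations stays the same from beginning to end. For high-dimensional or non-Euclidean observations, such tests are often based on pairwise distances \citep{matteson2014,dubey2020}. Their null distributions can be simulated by resampling, but for long sequences an analytical approximation is much cheaper.

The graph-based tests of \citet{chen2015} and \citet{chu2019} come with such approximations. One joins similar observations by edges, counts the edges on each side of a candidate change-point, and maximizes a standardized count over the candidates. The approximations rest on Gaussian limits for the finite-dimensional distributions of two basic processes, $Z_w$ and $Z_\diff$. Since a maximum depends on the whole path, one also needs these processes to be tight.

\citet{chu2023} proved tightness under conditions on the degrees of the graph. They verify the fourth-moment criterion of \citet{chentsov1956} by classifying quadruples of edges into nineteen configurations and estimating the resulting expressions term by term. More recently, \citet{wu2026} wrote the two processes as rescaled martingales and used this to prove joint limit theorems for several weighted graphs. Those theorems identify the limit, and for that purpose they assume spectral conditions on the centered weight matrices and that no centered degree dominates. They do not cover all the graphs allowed by Chu and Chen (see Section~\ref{sec:main}).

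In this paper we prove tightness for every graph on which the processes are defined. The idea is that the scan stops about $\epsilon n$ observations before the end of the sequence. At any time in the scan, these last observations are exchangeable with all the others not yet seen. Jensen's inequality therefore bounds the conditional variance of each step in terms of a single average over the last observations, whose variance is easy to estimate. The tightness criterion of \citet{aldous1978} finishes the proof. No moment of order higher than two, maximal inequality or spectral estimate enters the argument.

Several ingredients are known, and we reprove what we use of them. The centered representation in Section~\ref{sec:expression} and the martingale property appear, in an equivalent form, in \citet{wu2026}. The centering is the U-centering of \citet{szekely2014}, and the martingale property of U-statistics goes back to \citet{hoeffding1961}. Dominating all conditional increments by one random variable is the strategy of \citet{kurtz1975}; see also \citet[Lemma~3.11]{whitt2007}. The process $Z_\diff$ is a standardized sum drawn without replacement, and the tightness of such sums is classical \citep[Section~24]{billingsley1968}, as is the use of Aldous's criterion for exchangeable sums \citep[Chapter~16]{kallenberg2002}. Our contribution is the bound \eqref{eq:step} below, which handles $Z_w$ in the same few lines as $Z_\diff$ and is uniform over graphs.

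Section~\ref{sec:review} recalls the statistics, Section~\ref{sec:tight} states the results and the tightness criterion, and Section~\ref{sec:proof} contains the proof.

\section{Background on the graph-based framework}\label{sec:review}

Let $G$ be a simple undirected graph whose nodes $1,\dots,n$ represent the observations. Under the permutation null distribution the graph is held fixed, and the node observed at time $i$ is $\pi(i)$, where $\pi$ is a uniformly random permutation of $\{1,\dots,n\}$. All expectations refer to this distribution.

A time $t$ splits the nodes into the groups $\{\pi(1),\dots,\pi(t)\}$ and $\{\pi(t+1),\dots,\pi(n)\}$. Let $R_1(t)$ and $R_2(t)$ be the numbers of edges inside the first and the second group, and let $R_0(t)$ be the number of edges between the groups. With $p(t)=(n-t-1)/(n-2)$, set
\[
R_w(t)=p(t)R_1(t)+(1-p(t))R_2(t),\qquad R_\diff(t)=R_1(t)-R_2(t).
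\]
The basic processes are the standardized counts
\[
Z_w(t)=\frac{R_w(t)-\E R_w(t)}{\sqrt{\Var\, R_w(t)}},\qquad
Z_\diff(t)=\frac{R_\diff(t)-\E R_\diff(t)}{\sqrt{\Var\, R_\diff(t)}}.
\]
The weighted, generalized and max-type tests of \citet{chu2019} reject when the maximum over $n_0\le t\le n_1$ of, respectively, $Z_w(t)$, $Z_w^2(t)+Z_\diff^2(t)$ or $\max(Z_w(t),|Z_\diff(t)|)$ is large.

\subsection{Notation}

We write $|G|$ for the number of edges, $|G_x|$ for the degree of node $x$, and $A_{xy}$ for the indicator that $x$ and $y$ are adjacent. The set of times $\{t+1,\dots,n\}$ is denoted by $(t,n]$, and $\F_t$ is the $\sigma$-field generated by $\pi(1),\dots,\pi(t)$. The counts at time $t$ are $\F_t$-measurable.

Fix $0<\epsilon<1/2$ and put $n_0=\lfloor n\epsilon\rfloor$ and $n_1=\lfloor n(1-\epsilon)\rfloor$. The letter $C$ denotes a positive constant that depends only on $\epsilon$ and may change from line to line. Finitely many terms do not affect the tightness of a sequence, so we take $n\ge4/\epsilon$. Then
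\begin{equation}\label{eq:range}
t-1\ge \epsilon n/2\quad\text{and}\quad n-t-2\ge\epsilon n/2\qquad\text{for } n_0\le t\le n_1 .
\end{equation}

\section{Tightness of the two basic processes}\label{sec:tight}

\subsection{The processes under the null distribution}

Consider a sequence of graphs, one for each $n$. The paths $u\mapsto Z_w(\lfloor nu\rfloor)$ and $u\mapsto Z_\diff(\lfloor nu\rfloor)$ are right-continuous step functions. We view them as elements of $D[\epsilon,1-\epsilon]$, the space of right-continuous functions with left limits, with the Skorokhod $J_1$ topology. Whenever their finite-dimensional distributions have Gaussian limits, as in \citet{chu2019}, tightness upgrades this to weak convergence of the processes.

The variances of $R_w(t)$ and $R_\diff(t)$ are positive multiples of
\[
V_w=|G|-\frac{\sum_x|G_x|^2}{n-2}+\frac{2|G|^2}{(n-1)(n-2)}
\qquad\text{and}\qquad
V_\diff=\sum_x|G_x|^2-\frac{4|G|^2}{n},
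\]
respectively, as Section~\ref{sec:expression} shows. Thus $Z_w$ is defined exactly when $V_w>0$, and $Z_\diff$ exactly when $V_\diff>0$.

\subsection{Main results}\label{sec:main}

\begin{theorem}\label{thm:w}
For any sequence of graphs with $V_w>0$, the processes $\{Z_w(\lfloor nu\rfloor):\epsilon\le u\le1-\epsilon\}$ form a tight sequence in $D[\epsilon,1-\epsilon]$.
\end{theorem}

\begin{theorem}\label{thm:diff}
For any sequence of graphs with $V_\diff>0$, the processes $\{Z_\diff(\lfloor nu\rfloor):\epsilon\le u\le1-\epsilon\}$ form a tight sequence in $D[\epsilon,1-\epsilon]$.
\end{theorem}

These contain Theorems 3.1 and 3.2 of \citet{chu2023}, where $|G|\asymp kn$ with $k$ bounded away from zero. Their first theorem assumes $\sum_x|G_x|^2=o(kn^2)$, which gives $V_w\ge(1-o(1))|G|>0$. Their second assumes that $V_\diff$ is at least of order $k^2$, so that $V_\diff>0$.

The limits need not be Gaussian, or even continuous. For a path on $n$ nodes, $V_\diff=2-4/n$, and $Z_\diff$ makes a jump of order one when an end node is observed. This graph satisfies the hypotheses of Chu and Chen, but not the degree conditions (C2) and (S2) in the two limit theorems of \citet{wu2026}.

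In place of Chentsov's criterion we use the following standard one \citep[Theorem~1]{aldous1978}, stated for an interval $[a,b]$.

\medskip
\noindent\textit{A sequence $X^n$ of random elements of $D[a,b]$ is tight if both of the following hold.}
\begin{enumerate}
\item[(i)] \textit{For each $u\in[a,b]$, the sequence of real random variables $X^n(u)$ is tight.}
\item[(ii)] \textit{Whenever $T_n$ is a stopping time for the natural filtration of $X^n$, taking finitely many values in $[a,b]$, and $\delta_n\ge0$ are constants tending to zero,}
\[
X^n\big((T_n+\delta_n)\wedge b\big)-X^n(T_n)\longrightarrow0\quad\textit{in probability.}
\]
\end{enumerate}

Condition (i) is automatic for standardized statistics. Condition (ii) will follow from the next estimate, which replaces the fourth-moment inequalities of Chu and Chen.

\begin{proposition}\label{prop:key}
Let $X=Z_w$ with $V_w>0$, or $X=Z_\diff$ with $V_\diff>0$. There is a random variable $Y\ge0$ with $\E Y\le C$ such that
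\begin{equation}\label{eq:key}
\E\big((X(t)-X(s))^2\mid\F_s\big)\le\frac{t-s}{n}\,\E(Y\mid\F_s)\qquad\text{for all } n_0\le s\le t\le n_1 .
\end{equation}
\end{proposition}

What matters is that the same $Y$ serves for all $s$ and $t$.

\section{Proof of Theorems \ref{thm:w} and \ref{thm:diff}}\label{sec:proof}

\subsection{A common expression for $Z_w$ and $Z_\diff$}\label{sec:expression}

For distinct nodes $x$ and $y$, define
\[
a_x=\frac{2|G|}{n}-|G_x|,\qquad
a_{xy}=A_{xy}-\frac{|G_x|+|G_y|}{n-2}+\frac{2|G|}{(n-1)(n-2)} .
\]
Since the degrees sum to $2|G|$,
\begin{equation}\label{eq:zero}
\sum_x a_x=0,\qquad \sum_{y:\,y\ne x}a_{xy}=0\quad\text{for every }x.
\end{equation}
Hence the variables $\xi_i=a_{\pi(i)}$ and $\xi_{ij}=a_{\pi(i)\pi(j)}$ have mean zero. Take $d=1$ if $X=Z_\diff$ and $d=2$ if $X=Z_w$. From now on $e$ ranges over sets of $d$ times, so that $\xi_e$ stands for $\xi_i$ or $\xi_{ij}$. Put
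\[
U(t)=\sum_{e\subset(t,n]}\xi_e .
\]

The degrees in the second group sum to $R_0(t)+2R_2(t)$, and $|G|=R_0(t)+R_1(t)+R_2(t)$. Therefore
\begin{align*}
R_\diff(t)&=|G|-\sum_{i>t}|G_{\pi(i)}|,\\
R_w(t)&=R_2(t)+p(t)R_\diff(t)
=p(t)|G|+\sum_{t<i<j\le n}\Big(A_{\pi(i)\pi(j)}-\frac{|G_{\pi(i)}|+|G_{\pi(j)}|}{n-2}\Big),
\end{align*}
where the last step uses that each time in $(t,n]$ belongs to $n-t-1$ pairs. In both cases the count differs from $U(t)$ by a nonrandom number, and $\E U(t)=0$. So $X(t)=U(t)/\sqrt{\E U(t)^2}$.

We have $\sum_xa_x^2=V_\diff$ and, by \eqref{eq:zero}, $\sum_{x<y}a_{xy}^2=\sum_{x<y}a_{xy}A_{xy}=V_w$. Thus $\E\xi_e^2>0$ under our hypotheses. Multiplying the $a$'s by a positive constant changes neither $X$ nor \eqref{eq:zero}, so we may assume that $\E\xi_e^2=1$.

For $d=1$, multiply $\sum_i\xi_i=0$ by $\xi_1$ and take expectations. For $d=2$, do the same with $\sum_{j\ne1}\xi_{1j}=0$ and $\sum_{j\ne3}\xi_{3j}=0$, multiplying each by $\xi_{12}$. By symmetry, this gives
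\begin{equation}\label{eq:cov}
\E(\xi_1\xi_2)=-\frac1{n-1},\qquad
\E(\xi_{12}\xi_{13})=-\frac1{n-2},\qquad
\E(\xi_{12}\xi_{34})=\frac{2}{(n-2)(n-3)} .
\end{equation}
With $r=n-t$, it follows that $\E U(t)^2$ equals
\[
r\Big(1-\frac{r-1}{n-1}\Big)\quad(d=1),\qquad
\binom r2\Big(1-\frac{2(r-2)}{n-2}+\frac{(r-2)(r-3)}{(n-2)(n-3)}\Big)\quad(d=2).
\]
Both expressions simplify to $\binom td\binom{n-t}d\big/\binom{n-d}d$. Consequently
\begin{equation}\label{eq:factor}
X(t)=c(t)N(t),\qquad\text{where}\quad
c(t)^2=\frac{\binom{n-t}d}{\binom td},\quad
N(t)=\binom{n-d}d^{1/2}\,\frac{U(t)}{\binom{n-t}d},
\end{equation}
and $c(t)>0$. By \eqref{eq:range}, each factor of $c(t)^2=\prod_{j=0}^{d-1}(n-t-j)/(t-j)$ lies between $1/C$ and $C$, and changes by at most $C/n$ in one step. Hence
\begin{equation}\label{eq:c}
1/C\le c(t)\le C,\qquad |c(t)-c(s)|\le C\,\frac{t-s}n\qquad (n_0\le s\le t\le n_1).
\end{equation}

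\subsection{Proof of Proposition \ref{prop:key}}

Given $\F_t$, the remaining nodes arrive in uniformly random order. So $U(t)/\binom{n-t}d=\E(\xi_{(n-d,n]}\mid\F_t)$, and $N$ is a martingale. To bound its steps, let $W$ be the average of $\xi_e$ over the sets $e\subset(n_1,n]$ that contain $n$:
\[
W=\xi_n\quad(d=1),\qquad W=\frac1{n-n_1-1}\sum_{n_1<j<n}\xi_{jn}\quad(d=2).
\]
For $d=2$, the terms have variance one and are negatively correlated by \eqref{eq:cov}, so $\E W^2\le1/(n-n_1-1)$. In both cases, then,
\begin{equation}\label{eq:W}
\E(n^{d-1}W^2)\le C .
\end{equation}

Fix $t$ with $n_0\le t<n_1$, and let
\[
D=U(t)-U(t+1)=\sum_{e\subset(t,n],\ t+1\in e}\xi_e,\qquad
D'=\sum_{e\subset(t,n],\ n\in e}\xi_e .
\]
Swapping the times $t+1$ and $n$ shows that $D$ and $D'$ have the same conditional distribution given $\F_t$. If we are given $\pi(n)$ as well as $\F_t$, then $D'$ is determined, and its $\binom{n-t-1}{d-1}$ terms all have the same conditional mean. As $W$ is an average of some of these terms,
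\[
D'=\binom{n-t-1}{d-1}\,\E\big(W\mid\F_t,\pi(n)\big).
\]
Jensen's inequality now yields $\E(D^2\mid\F_t)\le\binom{n-t-1}{d-1}^2\,\E(W^2\mid\F_t)$. Since $N$ is a martingale and $U(t)$ is $\F_t$-measurable, we obtain
\begin{align}
\E\big((N(t+1)-N(t))^2\mid\F_t\big)
&=\binom{n-d}d\,\frac{\Var(D\mid\F_t)}{\binom{n-t-1}d^2}\notag\\
&\le n^d\Big(\frac d{n-t-d}\Big)^2\E(W^2\mid\F_t)
\le\frac Cn\,\E(n^{d-1}W^2\mid\F_t),\label{eq:step}
\end{align}
using \eqref{eq:range} in the last inequality.

Now let $n_0\le s\le t\le n_1$. By \eqref{eq:factor},
\[
X(t)-X(s)=c(t)\big(N(t)-N(s)\big)+\big(c(t)-c(s)\big)N(s).
\]
Martingale increments are conditionally orthogonal, and $N(s)^2\le\E(N(n_1)^2\mid\F_s)$. Together with \eqref{eq:c} and \eqref{eq:step}, this gives
\begin{align*}
\E\big((X(t)-X(s))^2\mid\F_s\big)
&=c(t)^2\sum_{j=s}^{t-1}\E\big((N(j+1)-N(j))^2\mid\F_s\big)+\big(c(t)-c(s)\big)^2N(s)^2\\
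&\le C\,\frac{t-s}n\,\E\big(n^{d-1}W^2+N(n_1)^2\mid\F_s\big).
\end{align*}
This is \eqref{eq:key} with $Y=C\,(n^{d-1}W^2+N(n_1)^2)$. The mean of $Y$ is bounded by a constant depending only on $\epsilon$, by \eqref{eq:W} and because $\E N(n_1)^2=c(n_1)^{-2}\le C$. \hfill$\square$

\subsection{Verification of the criterion}

Let $X^n(u)=X(\lfloor nu\rfloor)$ for $\epsilon\le u\le1-\epsilon$. Condition (i) holds because $\E X^n(u)^2=1$.

For (ii), let $T_n$ and $\delta_n$ be as in the criterion, and let $u$ be one of the finitely many values of $T_n$. Put
\[
s=\lfloor nu\rfloor,\qquad t=\big\lfloor n\big((u+\delta_n)\wedge(1-\epsilon)\big)\big\rfloor .
\]
Then $n_0\le s\le t\le n_1$ and $t-s\le n\delta_n+1$. The event $\{T_n=u\}$ belongs to $\F_s$, since the path of $X^n$ up to time $u$ is $\F_s$-measurable. Integrating \eqref{eq:key} over this event and summing over $u$, we get
\[
\E\Big[\Big(X^n\big((T_n+\delta_n)\wedge(1-\epsilon)\big)-X^n(T_n)\Big)^2\Big]
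\le\Big(\delta_n+\frac1n\Big)\E Y\le C\Big(\delta_n+\frac1n\Big)\longrightarrow0 .
\]
So (ii) holds, and Theorems \ref{thm:w} and \ref{thm:diff} are proved. \hfill$\square$

\begin{remark}
The same proof applies to graphs with arbitrary real symmetric edge weights $A_{xy}$. The counts, the degrees and $|G|$ become sums of weights, and the first term of $V_w$ becomes $\sum_{x<y}A_{xy}^2$.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Aldous(1978)]{aldous1978}
Aldous, D. (1978). Stopping times and tightness. \textit{Ann. Probab.} \textbf{6} 335--340.

\bibitem[Billingsley(1968)]{billingsley1968}
Billingsley, P. (1968). \textit{Convergence of Probability Measures}. Wiley, New York.

\bibitem[Chen and Zhang(2015)]{chen2015}
Chen, H. and Zhang, N. (2015). Graph-based change-point detection. \textit{Ann. Statist.} \textbf{43} 139--176.

\bibitem[Chentsov(1956)]{chentsov1956}
Chentsov, N. N. (1956). Weak convergence of stochastic processes whose trajectories have no discontinuities of the second kind and the ``heuristic'' approach to the Kolmogorov--Smirnov tests. \textit{Theory Probab. Appl.} \textbf{1} 140--144.

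\bibitem[Chu and Chen(2019)]{chu2019}
Chu, L. and Chen, H. (2019). Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data. \textit{Ann. Statist.} \textbf{47} 382--414.

\bibitem[Chu and Chen(2023)]{chu2023}
Chu, L. and Chen, H. (2023). On the tightness of graph-based statistics. arXiv:2303.00136.

\bibitem[Dubey and M\"uller(2020)]{dubey2020}
Dubey, P. and M\"uller, H.-G. (2020). Fr\'echet change-point detection. \textit{Ann. Statist.} \textbf{48} 3312--3335.

\bibitem[Hoeffding(1961)]{hoeffding1961}
Hoeffding, W. (1961). The strong law of large numbers for U-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina.

\bibitem[Kallenberg(2002)]{kallenberg2002}
Kallenberg, O. (2002). \textit{Foundations of Modern Probability}, 2nd ed. Springer, New York.

\bibitem[Kurtz(1975)]{kurtz1975}
Kurtz, T. G. (1975). Semigroups of conditioned shifts and approximation of Markov processes. \textit{Ann. Probab.} \textbf{3} 618--642.

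\bibitem[Matteson and James(2014)]{matteson2014}
Matteson, D. S. and James, N. A. (2014). A nonparametric approach for multiple change point analysis of multivariate data. \textit{J. Amer. Statist. Assoc.} \textbf{109} 334--345.

\bibitem[Sz\'ekely and Rizzo(2014)]{szekely2014}
Sz\'ekely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. \textit{Ann. Statist.} \textbf{42} 2382--2412.

\bibitem[Whitt(2007)]{whitt2007}
Whitt, W. (2007). Proofs of the martingale FCLT. \textit{Probab. Surv.} \textbf{4} 268--302.

\bibitem[Wu et al.(2026)]{wu2026}
Wu, C., Cai, Z., Chen, H. and Zhou, D. (2026). Change-point detection with multiple similarity graphs. arXiv:2612.01723.

\end{thebibliography}

\end{document}
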